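# A Trust Region Method with Provably Uniform Pareto Front Approximation

Claude

*Autonomous unpublished manuscript*

We study black-box problems with any number $p\ge2$ of smooth, possibly nonconvex objectives. Ju and Kim designed a trust region method to spread solutions evenly over the Pareto front. Their theorem gives Pareto criticality along a subsequence of each linked sequence. Later methods make the whole solution set critical, but criticality says nothing about how the set is distributed. We modify the trust region method and prove both properties. With $k$ function evaluations, every returned point is $\tilde O(k^{-1/(p+1)})$-critical. If the front has positive area and a generic condition holds, the method returns $(1-o(1))k$ non-dominated points, and their empirical distribution converges to normalized surface area on the front. The front may be disconnected and have creases, and no second-order condition is needed. For generic problems the minimal spacing is asymptotically that of the best $k$ points of the front, including the constant. Under an error bound, the inverted generational distance away from the edges is also asymptotically optimal.

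## 1. Introduction

A finite approximation of a Pareto front should consist of nearly optimal points, reach every part of the front, and be evenly spaced. For a black-box problem, all three goals must be met with a limited number of function values.

The algorithm D-MOTR of (Ju and Kim, 2022) combines interpolation models, the Pascoletti–Serafini scalarization and a density function. Their main result, Theorem 4.11, states that $\liminf_i\omega(x^{k_i})=0$ along every linked sequence, where $\omega$ measures Pareto criticality. Uniformity is supported only by experiments, and it can fail for the algorithm as stated. Take $F(x)=((x-1)^2,(x+1)^2)$, $x^0=0$ and initial radius $1/2$. The models are exact and $x^0$ is efficient, so every iteration is unsuccessful. Step 8 of D-MOTR then keeps the reference point and never enlarges the radius. The method stays in $[-1/2,1/2]$, although the Pareto set is $[-1,1]$.

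Stronger criticality results are now known. Trust region methods for whole fronts were developed further in (Mohammadi and Custódio, 2024). The gradient methods of (Lapucci, Mansueto and Pucci, 2024) make all points of the current set $\varepsilon$-critical in $O(\varepsilon^{-2p})$ iterations. A derivative-free counterpart is given in (Liuzzi and Lucidi, 2025), where the evaluation bound has the list size as a further factor. Higher derivatives are used in (Cristofari et al., 2025). These theorems do not describe the distribution of the points.

Uniformity has been studied separately. Sensitivity information is used to obtain nearly equidistant points in (Eichfelder, 2009). Best-packing configurations on the front are asymptotically uniform, and (Zhang et al., 2024) approximate them on a learned model. The closest algorithmic guarantees we know are those of SURF for two objectives (Jiang, Huang and Chen, 2026) and SURFACE for general $p$ (Jiang, Sattigeri and Chen, 2026). SURFACE matches a target distribution at an explicit rate on a smooth patch of the front. Its main theorem assumes $C^{3,1}$ objectives and unique scalarized solutions satisfying second-order sufficient conditions. It also assumes an inner solver that contracts to those solutions.

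Our contributions are as follows. (1) We give a derivative-free trust region method whose entire output becomes critical and approaches every point of a limit front. This needs only Lipschitz gradients and objectives bounded below. The limit front is the global one for coercive convex problems, and for all problems if restarts are dense. (2) If the front has positive area and the edge values defined below have zero area, almost every evaluation yields a returned point, and the returned values are equidistributed on the front (Theorem 4.7). (3) We show that the condition on edge values is generic, and that the spacing and coverage constants are best possible (Theorems 5.1 and 5.2).

Several ingredients are borrowed. Grids of parallel rays come from (Das and Dennis, 1998), and the sharing of points among subproblems from (Zhang and Li, 2007). Pseudoinverse predictors appear in (Schütze et al., 2016), and first-order patches of a front in (Schulz et al., 2018). Transplanting flat point patterns to tangent planes is classical in packing and quantization (Gruber, 2004). The main new step is to show that local trust region steps recover the normals and the area of a front that need not be smooth.

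Section 2 collects definitions and Section 3 states the method. Section 4 proves convergence, Section 5 proves optimality of the distribution, and Section 6 concludes.

## 2. Multiobjective optimization

### 2.1. *Problem statement*

We consider
$$\min_{x\in\mathbf R^n}F(x)=(f_1(x),\dots,f_p(x))^T. \tag{2.1}$$
Throughout, **each $f_i$ is bounded below and has a Lipschitz gradient**. Only values of $F$ are available.

Put $d=p-1$. We write $J$ for the Jacobian of $F$, $\Delta$ for the unit simplex in $\mathbf R^p$, $\mathbf 1$ for the vector of ones, and $\mathcal H^d$ for $d$-dimensional Hausdorff measure, which we call area. Vector inequalities are componentwise. We say that $y'$ dominates $y$ if $y'\le y$ and $y'\ne y$.

**Definition 2.1.** Let $\partial\Delta$ be the set of points of $\Delta$ with a zero component, and set
$$\omega(x)=\min_{\mu\in\Delta}\|J(x)^T\mu\|,\qquad \chi(x)=\min_{\mu\in\partial\Delta}\|J(x)^T\mu\|.$$
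A vector $y$ is an *edge value* if $F(x_j)\to y$ and $\chi(x_j)\to0$ for some sequence $x_j$. The set of edge values is denoted by $Z$.

By the minimax theorem, $\omega(x)=-\min_{\|s\|\le1}\max_i\nabla f_i(x)^Ts$. This is the measure used by Ju and Kim. The equation $\chi(x)=0$ says that $x$ is already critical for a proper subfamily of the objectives. The set $Z$ is closed. If a compact set $K$ is disjoint from $Z$, then $\chi(x)$ is bounded away from zero for $F(x)$ in some neighborhood of $K$.

### 2.2. *Projection of the front*

Identify $\mathbf R^d$ with $\{u\in\mathbf R^p:u_p=0\}$, and put $\Pr y=y-y_p\mathbf 1$. Fix a positive integer $R$ and the window $Q=(-R,R)^d$. We approximate the part of the front lying over $Q$. If the objectives are bounded, as in (Ju and Kim, 2022), this is the whole front for large $R$.

Let $A\subset\mathbf R^p$ be nonempty, closed and bounded below. Its *front* $P$ is the set of non-dominated points $y$ of $A$ with $\Pr y\in Q$. For $u\in\mathbf R^p$ define
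$$v(u)=\min_{y\in A}\max_i(y_i-u_i),\qquad Y(u)=u+v(u)\mathbf 1 .$$
The function $v$ is Lipschitz and nonincreasing, and $v(u+\theta\mathbf 1)=v(u)-\theta$. Hence $\lambda(u)=-\nabla v(u)$ exists and lies in $\Delta$ for almost every $u\in\mathbf R^d$.

**Lemma 2.2.** Every $y\in P$ equals $Y(\Pr y)$. For $u\in Q$, we have $Y(u)\in P$ if and only if $v(u-\theta e_i)>v(u)$ for all $i$ and all small $\theta>0$. In particular, $P$ is determined by $v|_Q$, and $\lambda(u)>0$ implies $Y(u)\in P$.

**Proof.** A non-dominated $y\in A$ has $v(y)=0$, so $y=Y(y)=Y(\Pr y)$. Next, $v(u-\theta e_i)\le v(u)$ holds exactly when some point of $A$ is at most $Y(u)-\theta e_i$. The stated condition therefore means that no point of $A$ dominates $Y(u)$. Since some point of $A$ is at most $Y(u)$, that point must then be $Y(u)$. $\square$

For $\lambda\in\mathbf R^p$ with $\lambda\cdot\mathbf 1=1$, let $T_\lambda z=z-(\lambda\cdot z)\mathbf 1$. This maps $\mathbf R^d$ onto $\lambda^\perp$, with inverse $\Pr$. It multiplies area by $\|\lambda\|$, because $\det[T_\lambda e_1,\dots,T_\lambda e_d,\mathbf 1]=1$ and $\mathbf 1$ has distance $1/\|\lambda\|$ from $\lambda^\perp$. The area formula gives
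$$\mathcal H^d(Y(E))=\int_E\|\lambda(u)\|\,du\qquad\text{for measurable }E\subset Q. \tag{2.2}$$

### 2.3. *Density function and patterns*

For a finite set $X$ and a width $\sigma>0$, we use the density function of (Farhang-Mehr and Azarm, 2002) with a sharing function and with distances in objective space:
$$D(y)=\sum_{x\in X}\max\{0,\,1-\|y-F(x)\|/\sigma\}.$$
For $\sigma=0$ we set $D=0$.

**Definition 2.3.** A *pattern* is a periodic set $\Lambda\subset\mathbf R^d$ with one point per unit volume. Let $s(\Lambda)$ be the least distance between its points, and $q(\Lambda)$ the mean of $\operatorname{dist}(\cdot,\Lambda)$ over a period cell. A sequence $\Lambda_k$ is *admissible* if, for large $k$, $s(\Lambda_k)\ge1/\log k$ and $\Lambda_k$ has a period cell of diameter at most $\sqrt{\log k}$.

Any constant sequence, such as $\Lambda_k=\mathbf Z^d$, is admissible. Comparing volumes shows that $s(\Lambda)$ is bounded above, and $q(\Lambda)$ is bounded below, by positive constants depending only on $d$.

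## 3. Trust region method for multiobjective optimization

### 3.1. *Trial points*

Stage $\ell$ of the method has mesh size $H=2^{-\ell}$. Its *nodes* are the points of $\bar Q\cap H\mathbf Z^d$. Each node $u$ holds an *incumbent* $x_u$ for the scalarization
$$\psi_u(x)=\max_i(f_i(x)-u_i).$$
The model at $x_u$ is the linear interpolant $F(x_u)+G_us$, where the $j$-th column of $G_u$ is $(F(x_u+He_j)-F(x_u))/H$. For a target $w\in\mathbf R^p$ and a radius $\delta$, the *trial point* is $x_u+s$, where $s$ solves the subproblem of (Pascoletti and Serafini, 1984)
$$\min\ \tau\quad\text{s.t.}\quad F(x_u)+G_us\le w+\tau\mathbf 1,\quad\|s\|\le\delta. \tag{3.1}$$

Let $B_u=\Pr\circ\,G_u:\mathbf R^n\to\mathbf R^d$. If $B_u$ is surjective, let $B_u^+$ be its pseudoinverse and put $T_u=G_uB_u^+$. Then $\Pr T_u$ is the identity, so $T_u=T_{\lambda_u}$ for a unique $\lambda_u$ with $\lambda_u\cdot\mathbf 1=1$. The matrix $M_u=(T_u^TT_u)^{1/2}$ has determinant $\|\lambda_u\|$.

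### 3.2. *Algorithm*

The first algorithm locates the front. It tests a range of radii in place of a reduction ratio.

**ALGORITHM 1. (DESCENT)**

**Input:** a point $x^0$ and arbitrary restart points $\xi^1,\xi^2,\dots$, which may all equal $x^0$. Evaluate $F(x^0)$ and set $\ell=1$.

**Step 1: (New stage)** Evaluate $F(\xi^\ell)$. For each node $u$, let $x_u$ minimize $\psi_u$ over all points evaluated so far. Make all nodes active.

**Step 2: (Reference point)** If no node is active, stage $\ell$ is complete: increase $\ell$ and go to Step 1. Otherwise choose an active node $u$ by any rule, for example least density, and make it inactive.

**Step 3: (Trial points)** Compute $G_u$. Evaluate $F$ at the trial points for all $w\in\{u,u\pm He_1,\dots,u\pm He_p\}$ and all $\delta\in\{1,\frac12,\dots,H\}$.

**Step 4: (Update)** For each node $w$, let $x$ minimize $\psi_w$ over all points evaluated so far. If $\psi_w(x)\le\psi_w(x_w)-H^2$, set $x_w=x$ and make $w$ active. Go to Step 2.

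The second algorithm spends a vanishing share of its budget on the first. It uses the rest to lay a pattern on the front.

**ALGORITHM 2. (UNIFORM APPROXIMATION WITH BUDGET $k$)**

**Input:** a large integer $k$ and the pattern $\Lambda_k$ of an admissible sequence. Put $t=\log k$ and $k_0=\lfloor k/t^{3d}\rfloor$.

**Step 1: (Descent)** Run Algorithm 1 for $k_0$ evaluations. Keep $H$, $x_u$ and $G_u$ from the last completed stage $\ell$.

**Step 2: (Cells)** *Accept* a node $u$, together with its cell $C_u=u+[0,H)^d$, if $C_u\subset\bar Q$, $B_u$ is surjective, and
$$\|B_u^+\|\le t,\qquad\|\Pr F(x_u)-u\|\le H,\qquad\lambda_u\ge0.$$
Set
$$a_k=H^d\sum_{u\text{ accepted}}\|\lambda_u\|,\qquad h=\Big(\frac{a_k}{k-k_0}\Big)^{1/d},\qquad m=th+t^3H^2.$$

**Step 3: (Placement)** For each accepted $u$ and each
$$w\in W_u:=(u+hM_u^{-1}\Lambda_k)\cap(u+[m,H-m]^d),$$
evaluate $F$ at $x_u(w)=x_u+B_u^+(w-\Pr F(x_u))$. These points are the *candidates*.

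**Step 4: (Sparse regions)** Go through the nodes. Add $x_u$ to the candidates if the density function of the current candidates, with $\sigma=hs(\Lambda_k)$, vanishes at $F(x_u)$.

**Step 5: (Non-dominated set)** Return the set $X^k$ of candidates whose values are not dominated by the value of another candidate.

## 4. Convergence analysis

Fix one infinite run of Algorithm 1, used for all budgets. From now on $A$ is the closure of the set of values computed in this run, and $v,Y,\lambda,P$ refer to this set. We call $P$ the *limit front*. We write $v^*$ and $P^*$ for the corresponding objects of the closure of $F(\mathbf R^n)$. Thus $P^*$ is the global Pareto front over $Q$.

Positive constants $c,C$ may change from line to line. They may depend on the problem, the run and any point or set fixed in a statement. They never depend on $\ell$, $k$ or the node.

At the end of stage $\ell$, put $V(u)=\psi_u(x_u)$ for each node, and extend $V$ by $V(u+\theta\mathbf 1)=V(u)-\theta$. For $u\in\mathbf R^p$, let $v_\ell(u)$ be the minimum of $\psi_u$ over the points evaluated by then.

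**Lemma 4.1.** The first $\ell$ stages use between $H^{-d}$ and $C\ell H^{-d-2}$ evaluations. At the end of stage $\ell$, every node satisfies $v_\ell(u)\le V(u)\le v_\ell(u)+H^2$ and $\omega(x_u)\le CH$. If $w\in\{u,u\pm He_i\}$, $\Pr w$ is a node and $\|s\|\le1$, then
$$V(w)\le\max_j\,(F(x_u)+G_us-w)_j+C(H^2+\|s\|^2). \tag{4.1}$$
Moreover, $v_\ell\to v$ locally uniformly.

**Proof.** At all times $\psi_u(x_u)\le\psi_u(x^0)$, so the values $F(x_u)$ are bounded. If $L$ is a Lipschitz constant of $\nabla f_i$, then $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$. Thus $J(x_u)$ is bounded too.

Each replacement lowers $\psi_u(x_u)$ by at least $H^2$. Each node is therefore visited at least once and at most $CH^{-2}$ times. A visit costs $n+(2p+1)(\ell+1)$ evaluations. Summing over nodes and stages gives the evaluation bounds. Step 4 gives $v_\ell\le V\le v_\ell+H^2$. The functions $v_\ell$ decrease to $v$, and the convergence is locally uniform by Dini's theorem.

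Taylor's formula gives $\|G_u-J(x_u)\|\le CH$. So the model error on $\|s\|\le\delta$ is at most $C\delta^2$ whenever $\delta\ge H$. Given $s$, take the least tested radius $\delta\ge\|s\|$, which satisfies $\delta\le\max\{H,2\|s\|\}$. The value of $\psi_w$ at the corresponding trial point is at most the right side of (4.1). The last visit to $u$ used its final incumbent, so (4.1) follows.

Finally, take $w=u$ and $\|s\|\le H$ with $J(x_u)s\le-H\omega(x_u)\mathbf 1$. Then (4.1) gives $H\omega(x_u)\le CH^2$. $\square$

**Lemma 4.2.** Fix $\kappa>0$. For large $\ell$, at every node with $\chi(x_u)\ge\kappa$, the map $B_u$ is surjective, $\|B_u^+\|\le C$, $\lambda_u\ge c\mathbf 1$, and
$$F(x_u)=u+V(u)\mathbf 1+O(H^2). \tag{4.2}$$
If $\Pr(u\pm He_i)$ is a node, then also
$$V(u\pm He_i)\le V(u)\mp H\lambda_{u,i}+CH^2. \tag{4.3}$$
In particular, for large $k$ such a node is accepted whenever $C_u\subset\bar Q$.

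**Proof.** Let $\mu$ attain $\omega(x_u)$. Moving the mass $\mu_i$ to another component gives a point of $\partial\Delta$. Hence $\kappa\le CH+C\mu_i$, and $\mu\ge c\mathbf 1$.

Let $z\ne0$ with $z\cdot\mathbf 1=0$. The ray $\mu+\theta z$ meets $\partial\Delta$ at some $\theta\le\sqrt2/\|z\|$, so $\kappa\le CH+\theta\|J(x_u)^Tz\|$. It follows that $\|G_u^Tz\|\ge c\|z\|$. Since $B_u^Tb=G_u^T(b_1,\dots,b_d,-\sum_jb_j)$, the map $B_u$ is surjective and $\|B_u^+\|\le C$. For $z\in\mathbf R^d$,
$$(\mu-\lambda_u)\cdot z=\mu\cdot T_uz=(G_u^T\mu)\cdot B_u^+z=O(H\|z\|).$$
Both $\mu$ and $\lambda_u$ have component sum one. Thus $\lambda_u=\mu+O(H)\ge c\mathbf 1$.

The vector $r=u+V(u)\mathbf 1-F(x_u)$ is nonnegative and bounded. For small $\theta\in(0,1)$ put $s=\theta B_u^+\Pr r$. Then $G_us=\theta(r-(\lambda_u\cdot r)\mathbf 1)$, so
$$F(x_u)+G_us-u\le(V(u)-\theta\,\lambda_u\cdot r)\mathbf 1.$$
Now (4.1) gives $c\theta\|r\|\le C(H^2+\theta^2\|r\|^2)$. A sufficiently small fixed $\theta$ yields (4.2).

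For (4.3), apply (4.1) with $w=u\pm He_i$ and $s=\pm HB_u^+\Pr e_i$, for which $G_us=\pm H(e_i-\lambda_{u,i}\mathbf 1)$. $\square$

We will use the following consequence of non-dominance several times:
$$\bar y\in P,\quad \operatorname{dist}(y_j,A)\to0,\quad y_j\le\bar y+o(1)\mathbf 1\quad\Longrightarrow\quad y_j\to\bar y. \tag{4.4}$$
Indeed, such a sequence is bounded, and its accumulation points lie in $A$ and are at most $\bar y$.

**Lemma 4.3.** Let $Y(\bar u)\in P\setminus Z$ with $\bar u\in Q$. There is an open cube $U\ni\bar u$ with $\bar U\subset Q$ such that:

(i) for large $\ell$, all nodes in $U$ satisfy $\chi(x_u)\ge c$;

(ii) if $\lambda(w)$ exists at $w\in U$ and nodes $u$ tend to $w$ as $\ell\to\infty$, then $\lambda_u\to\lambda(w)$;

(iii) $v(w-\theta e_i)\ge v(w)+c\theta$ whenever $\theta>0$ and both $w$ and $\Pr(w-\theta e_i)$ lie in $U$. In particular, $Y(U)\subset P$.

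**Proof.** Suppose nodes $u$ tend to $\bar u$ along some sequence of stages. Then $F(x_u)\le u+V(u)\mathbf 1\to Y(\bar u)$, so $F(x_u)\to Y(\bar u)$ by (4.4). As $Y(\bar u)\notin Z$, we cannot have $\chi(x_u)\to0$. This proves (i).

By (4.3), the second differences of $V$ in each direction $He_i$ are at most $CH^2$ over $U$. Summing them gives
$$V(u+jHe_i)\le V(u)-jH\lambda_{u,i}+Cj^2H^2$$
for integers $j$ of either sign, as long as the segment projects into $U$. Any accumulation point $\mu$ of $\lambda_u$ in (ii) therefore satisfies $v(w+\theta e_i)\le v(w)-\theta\mu_i+C\theta^2$ for small $\theta$ of either sign. Hence $\mu=\lambda(w)$.

By (ii) and Lemma 4.2, $\lambda\ge c\mathbf 1$ almost everywhere in $U$. Since $v$ is Lipschitz, the inequality in (iii) follows. Lemma 2.2 gives $Y(U)\subset P$. $\square$

We now turn to Algorithm 2. Note that $\ell\to\infty$ as $k\to\infty$. Write $y_u(w)=F(x_u(w))$ for $w\in C_u$.

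**Lemma 4.4.** For large $k$ the following hold, uniformly over accepted nodes $u$.

(i) $t^3k^{-1/d}\le H\le Ct^3k^{-1/(p+1)}$, $\;h\le CH/t^3$ and $m=o(H)$.

(ii) $F(x_u)=u+V(u)\mathbf 1+O(H)$. For $w,w'\in C_u$ we have $\|x_u(w)-x_u\|\le CtH$ and
$$y_u(w)=F(x_u)+T_u(w-\Pr F(x_u))+O(t^2H^2), \tag{4.5}$$
$$y_u(w)-y_u(w')=T_u(w-w')+O(t^2H\|w-w'\|). \tag{4.6}$$

(iii) $(1-o(1))\|\lambda_u\|\le(h/H)^d|W_u|\le\|\lambda_u\|$. Algorithm 2 uses at most $k$ evaluations.

(iv) The values of distinct candidates are at least $(1-o(1))hs(\Lambda_k)$ apart.

**Proof.** (i) Stage $\ell$ is completed, so $H^{-d}\le k_0$ and $\ell\le Ct$. Stage $\ell+1$ is not completed, so $k_0\le CtH^{-d-2}$. Also $h\le Ck^{-1/d}$, because $a_k$ is at most the volume of $Q$. The claims follow.

(ii) The vector $r=u+V(u)\mathbf 1-F(x_u)$ has a zero component and satisfies $\|\Pr r\|\le H$. So $\|r\|\le CH$. The bound on $x_u(w)-x_u$ follows from $\|B_u^+\|\le t$. Taylor's formula then gives (4.5). Since $Dy_u(w)=J(x_u(w))B_u^+=T_u+O(t^2H)$, we get (4.6).

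(iii) As $\lambda_u\in\Delta$, the matrices $T_u$ and $M_u^{\pm1}$ are bounded. The set $u+hM_u^{-1}\Lambda_k$ has density $\|\lambda_u\|h^{-d}$ and a period cell of diameter at most $Ch\sqrt t$. A cube of side $b\ge th$ therefore contains
$$\|\lambda_u\|\,h^{-d}\,(b+O(h\sqrt t))^d \tag{4.7}$$
of its points. Take $b=H-2m$ and use $th\le m=o(H)$. Summing the upper bound over $u$ shows that Step 3 makes at most $a_kh^{-d}=k-k_0$ evaluations.

(iv) Within a cell, $\|T_u(w-w')\|=\|M_u(w-w')\|\ge hs(\Lambda_k)$, and (4.6) applies. For different cells, $\|w-w'\|\ge2m$, while $\Pr y_u(w)=w+O(t^2H^2)$ by (4.5). The two values are then at least $cm\ge cth$ apart, which exceeds $hs(\Lambda_k)$. Step 4 preserves the bound by construction. $\square$

By (4.5), every candidate value is within $CH$ of an incumbent value, and hence of $A$.

For $w$ in an accepted cell $C_u$, define
$$\alpha_k(w)=\|\lambda_u\|,\qquad\rho_k(w)=(h/H)^d\,|\{w'\in W_u:x_u(w')\in X^k\}|.$$
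Set both functions to zero elsewhere. For large $k$ we have $0\le\rho_k\le\alpha_k\le1$. The next lemma shows that few points are placed over dominated parts of the graph $Y(Q)$.

**Lemma 4.5.** Let $N=\{w\in Q:Y(w)\notin P\cup Z\}$. Then $\int_N\alpha_k\to0$.

**Proof.** By Lemma 2.2, $\lambda(w)$ has a zero component for almost every $w\in N$. By inner regularity, it suffices to treat a compact set $E\subset N$ on which one component $\lambda_i$ vanishes.

For $w$ in any cell $C_u$, put
$$b_\ell(w)=\frac{v_\ell(u)-v_\ell(u+He_i)}{H}\in[0,1].$$
The step functions $w\mapsto v_\ell(u)$ converge locally uniformly to $v$. For $i\le d$, $b_\ell$ is minus their difference quotient in the direction $e_i$. For $i=p$, it is one plus their backward difference quotient in the direction $e_1+\dots+e_d$. In both cases $b_\ell\to\lambda_i$ in distributions. Since $b_\ell$ is bounded, the convergence is weak-star in $L^\infty(Q)$. Thus $\int_Eb_\ell\to0$.

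If an accepted cell $C_u$ meets $E$, then $F(x_u)$ is within $o(1)$ of $Y(E)$ by Lemma 4.4(ii). This compact set is disjoint from $Z$, so $\chi(x_u)\ge c$. Lemma 4.2 and $v_\ell\le V\le v_\ell+H^2$ give $b_\ell\ge c$ on $C_u$. Hence $\alpha_k\le Cb_\ell$ on $E$. $\square$

Over the front itself, almost all placed points survive Step 5.

**Lemma 4.6.** Let $\bar u\in Q$. If $\bar y=Y(\bar u)\in P\setminus Z$ and $\bar\lambda=\lambda(\bar u)$ exists, then $\alpha_k(\bar u)$ and $\rho_k(\bar u)$ both tend to $\|\bar\lambda\|$.

**Proof.** Let $C_u$ be the cell containing $\bar u$. By Lemmas 4.2 and 4.3, it is accepted for large $k$, and $\lambda_u\to\bar\lambda>0$. This proves the claim for $\alpha_k$.

Fix $\eta\in(0,\frac12)$. We show that, for large $k$, $x_u(w)$ survives for every $w\in W_u$ in $u+[\eta H,(1-\eta)H]^d$. By (4.7) this gives $\liminf\rho_k(\bar u)\ge(1-2\eta)^d\|\bar\lambda\|$, which suffices.

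Suppose instead that, for infinitely many $k$, such a value $y=y_u(w)$ is dominated by a candidate value $y'$. Then
$$\bar\lambda\cdot(y-y')\ge c\|y-y'\|>0. \tag{4.8}$$
If $y'=y_u(w')$ comes from the same cell, then (4.6) gives
$$\bar\lambda\cdot(y-y')=(\bar\lambda-\lambda_u)\cdot(w-w')+o(\|w-w'\|)=o(\|y-y'\|),$$
which contradicts (4.8).

Otherwise $y'=y_{u'}(w')$ with $u'\ne u$, or $y'=F(x_{u'})$, in which case we put $w'=u'$. In both cases $\|w-w'\|\ge\eta H$. Since $y\to\bar y$, (4.4) gives $y'\to\bar y$, and so $F(x_{u'})\to\bar y$. Lemma 4.2 therefore applies at $u'$, and (4.2) gives $u'\to\bar u$.

By Lemma 4.3(ii), $\lambda_z\to\bar\lambda$ uniformly over the nodes $z$ of the box spanned by $u$ and $u'$. Applying (4.3) from both ends of a grid edge in this box gives $V(z+He_i)-V(z)=-H\bar\lambda_i+o(H)$. Summing along a shortest grid path,
$$V(u')-V(u)=-\bar\lambda\cdot(u'-u)+o(\|u'-u\|).$$
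By (4.2) and (4.5), $\Pr y=w+o(H)$ and $\bar\lambda\cdot y=\bar\lambda\cdot u+V(u)+o(H)$. The same relations hold for $y',w',u'$. Consequently
$$\bar\lambda\cdot(y-y')=o(H+\|u-u'\|)=o(\|w-w'\|)=o(\|y-y'\|),$$
which again contradicts (4.8). $\square$

**Assumption 1.** $\mathcal H^d(Z)=0$.

This holds for all strongly convex problems, since $Z$ is then the image of $\partial\Delta$ under the Lipschitz map $\mu\mapsto F(\arg\min\mu\cdot F)$. Theorem 5.1 shows that it is also generic among nonconvex problems.

**Theorem 4.7.** For large $k$, Algorithm 2 uses at most $k$ evaluations and has the following properties.

(i) *Criticality.* $\displaystyle\max_{x\in X^k}\omega(x)\le C(\log k)^4\,k^{-1/(p+1)}$.

(ii) *Coverage.* We have $\operatorname{dist}(y,F(X^k))\to0$ for every $y\in P$. Every accumulation point of a sequence $y^k\in F(X^k)$ lies in $A$, and no point of $A$ is smaller in all components. Moreover, $v=v^*$ on $\bar Q$ and $P=P^*$ in either of two cases:

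- the restart points are dense in $\mathbf R^n$;
- the $f_i$ are convex and $\max_if_i$ has bounded sublevel sets.

Suppose also that Assumption 1 holds and that $a=\mathcal H^d(P)>0$, which is then equivalent to $P\not\subset Z$.

(iii) *Uniformity.* We have $|X^k|/k\to1$, and for every continuous $g:\mathbf R^p\to\mathbf R$,
$$\frac1{|X^k|}\sum_{x\in X^k}g(F(x))\longrightarrow\frac1a\int_Pg\,d\mathcal H^d.$$

(iv) *Spacing.* Distinct points of $X^k$ have values at least $(1-o(1))\,s(\Lambda_k)\,(a/k)^{1/d}$ apart.

**Proof.** (i) The function $\omega$ is Lipschitz, and every candidate is within $CtH$ of an incumbent. Apply Lemmas 4.1 and 4.4(i).

(ii) Let $y\in P$ and take nodes $u\to\Pr y$. By (4.4), $F(x_u)\to y$. By Step 4, some candidate value is within $Ch$ of $F(x_u)$. Some value in $F(X^k)$ is at most that candidate value, and it tends to $y$ by (4.4).

Every returned value is within $CH$ of some $F(x_u)\le u+V(u)\mathbf 1$. Accumulation points therefore lie in $A$ and are at most some point of $Y(\bar Q)$. By the definition of $v$, no point of $A$ is smaller in all components.

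With dense restarts, $A$ is the closure of $F(\mathbf R^n)$. In the convex case, let $x^*$ minimize $\psi_u$, so that $\|x^*-x_u\|\le C$. Using $s=H(x^*-x_u)$ in (4.1) gives $H(V(u)-v^*(u))\le CH^2$. In either case $v=v^*$ on $\bar Q$, and $P=P^*$ by Lemma 2.2.

(iii) By Lemma 4.3(iii), $P\setminus Z$ is relatively open in $Y(Q)$. This gives the stated equivalence. Under Assumption 1, $Y(w)\notin Z$ for almost every $w$. Lemmas 4.5 and 4.6 and bounded convergence show that both $\alpha_k$ and $\rho_k$ converge in $L^1(Q)$ to $\|\lambda\|$ times the indicator of $\Pr P$. By (2.2), $a_k=\int_Q\alpha_k\to a$, and hence $kh^d\to a$.

There are only $O(H^{-d})=o(h^{-d})$ incumbents. By Lemma 4.4(ii), $y_u(w')-Y(w)\to0$ uniformly over accepted $u$ and $w,w'\in C_u$. Therefore
$$h^d\sum_{x\in X^k}g(F(x))=\int_Qg(Y(w))\rho_k(w)\,dw+o(1)\longrightarrow\int_Pg\,d\mathcal H^d.$$
Taking $g=1$ gives $|X^k|/k\to1$. Dividing by that case gives the stated limit.

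(iv) Combine Lemma 4.4(iv) with $kh^d\to a$. $\square$

## 5. Evaluation of the distribution

### 5.1. *Performance measures*

We compare $F(X^k)$ with the best sets that could be chosen with full knowledge of the front. For a finite set $S\subset\mathbf R^p$, the *minimal spacing* $\operatorname{sep}(S)$ is the least distance between its points. The *inverted generational distance* over a set $K$ of positive area is
$$\operatorname{IGD}_K(S)=\frac1{\mathcal H^d(K)}\int_K\operatorname{dist}(y,S)\,d\mathcal H^d(y).$$
We use two known results, in which $s_d$ and $q_d$ are positive constants depending only on $d$.

- **Best packing** (Borodachov, Hardin and Saff, 2007). Let $K$ be a Lipschitz image of a compact subset of $\mathbf R^d$, with $\mathcal H^d(K)>0$. The largest minimal spacing of $k$ points of $K$ is $(s_d+o(1))(\mathcal H^d(K)/k)^{1/d}$.
- **Zador's theorem** (Graf and Luschgy, 2000). Let $E\subset\mathbf R^d$ be compact with volume $|E|>0$. Then $\min_{|S|\le k}\int_E\operatorname{dist}(z,S)\,dz=(q_d+o(1))|E|^{1+1/d}k^{-1/d}$.

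For two objectives, the pattern $\mathbf Z$ attains both constants. For three objectives, the hexagonal lattice does, by the classical theorems of Thue and Fejes Tóth.

For any $d$, either constant is attained in the limit. Take a best packing of $r^d$ points in $[0,r-2s_d]^d$, or a nearly optimal quantizer of $[0,r]^d$ with $r^d$ interior points. Repeat it with period lattice $r\mathbf Z^d$, and let the integer $r=r_k$ tend to infinity slowly enough. This gives an admissible sequence with $s(\Lambda_k)\ge s_d-o(1)$, or with $q(\Lambda_k)\le q_d+o(1)$. No evaluations of $F$ are needed to construct it.

### 5.2. *Minimal spacing for generic problems*

**Theorem 5.1.** Suppose that $f_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ for all $i$. For almost every $\Gamma\in\mathbf R^{p\times n}$, the problem with objective $F(x)+\Gamma x$ satisfies Assumption 1. For every run on such a problem with $a>0$ and $s(\Lambda_k)\ge s_d-o(1)$,
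$$\operatorname{sep}(F(X^k))\ge(1-o(1))\sup_{S\subset P,\ |S|=k}\operatorname{sep}(S),$$
where $F$ now denotes the perturbed objective.

**Proof.** Fix a face of $\Delta$ of dimension $e$ and an index $j$. For $\mu$ in this face with $\mu_j>0$, the equation $(J(x)+\Gamma)^T\mu=0$ determines row $j$ of $\Gamma$ from $x$, $\mu$ and the other rows. This defines a locally Lipschitz map from a domain of dimension $pn+e$ to $\mathbf R^{p\times n}$. Almost every fiber of such a map is covered, up to an $\mathcal H^e$-null set, by countably many Lipschitz images of $\mathbf R^e$ (Federer, 1969, 3.2.15; for $e=0$, use the area formula). For almost every $\Gamma$, the same therefore holds for the set of critical points with a multiplier in the given face.

Fix such a $\Gamma$ and write $F$ for the perturbed objective. This map is proper, so $Z=F(\{\chi=0\})$. Taking the faces with $e=d-1$ gives $\mathcal H^d(Z)=0$.

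We claim that $\mathcal H^d(\bar P\setminus P)=0$. By Theorem 4.7(i), (ii) and properness, every point of $\bar P$ is the value of a critical point. Take $e=d$, let $g:\mathbf R^d\to\mathbf R^n$ be one of the covering Lipschitz maps, and put
$$E=\{z:\ \omega(g(z))=0,\ F(g(z))\in\bar P\}.$$
Recall that $\bar P\subset Y(\bar Q)$. By Rademacher's theorem, the density theorem and the area formula, $\mathcal H^d$-almost every $y\in F(g(E))$ can be written as $F(g(z))$, where:

- $z$ is a density point of $E$ at which $g$ is differentiable;
- $D(F\circ g)(z)$ has rank $d$;
- $\Pr y\in Q$, $\lambda(\Pr y)$ exists, and $y\notin Z$.

Since $v\circ F\circ g=0$ on $E$, the vector $\lambda(\Pr y)$ is orthogonal to the range of $D(F\circ g)(z)$. So is any multiplier $\mu\in\Delta$ of $g(z)$. Hence $\lambda(\Pr y)=\mu$. As $y\notin Z$, we have $\mu>0$, and $y\in P$ by Lemma 2.2. This proves the claim.

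Thus $\bar P$ is a Lipschitz image of a compact subset of $\mathbf R^d$ and has area $a$. The best-packing theorem and Theorem 4.7(iv) finish the proof. $\square$

### 5.3. *Inverted generational distance*

To measure coverage at the scale $k^{-1/d}$, we need a rate for the descent phase. The following local inequality of Polyak–Łojasiewicz type provides it.

**Assumption 2.** There is $\kappa>0$ with the following property. If $u\in\bar Q$ and $\gamma=\psi_u(x)-v^*(u)\le\kappa$, then some $s$ with $\|s\|^2\le\gamma/\kappa$ satisfies
$$\max_i\,(F(x)+J(x)s-u)_i\le\psi_u(x)-\kappa\gamma.$$

Strongly convex problems satisfy this with $s=\arg\min\psi_u-x$. The condition does not require convexity. For example, it is preserved by smooth changes of variables whose inverse has bounded derivative.

**Theorem 5.2.** Suppose that Assumptions 1 and 2 hold, $a>0$, and $v=v^*$ on $\bar Q$. Then, for every compact $K\subset P\setminus Z$ of positive area,
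$$\operatorname{IGD}_K(F(X^k))\le(1+o(1))\,q(\Lambda_k)\,(a/k)^{1/d}.$$
Conversely, let $S_k\subset\mathbf R^p$ be any sets with $|S_k|\le k$. If $\limsup_k(k/a)^{1/d}\operatorname{IGD}_K(S_k)\le q$ for every such $K$, then $q\ge q_d$. Thus, when $q(\Lambda_k)\le q_d+o(1)$, no method attains a smaller constant.

**Proof.** *Cost of the descent.* In all late stages, each gap $\gamma=\psi_u(x_u)-v^*(u)$ is at most $\kappa$. Apply the trial point estimate from the proof of Lemma 4.1 to $\theta s$, with $s$ from Assumption 2 and $\theta\in(0,1]$. It shows that after a visit to $u$ the gap is at most $\gamma-\theta\kappa\gamma+C(H^2+\theta^2\gamma)$. For a small fixed $\theta$, this is at most $(1-c)\gamma+CH^2$.

After $O(\ell)$ visits the gap is $O(H^2)$, and only $O(1)$ further replacements are possible. The last visit leaves the gap unchanged, so $V-v\le CH^2$ at all nodes. The first $\ell+1$ stages therefore cost $O(\ell^2H^{-d})$ evaluations. Hence $k_0\le Ct^2H^{-d}$, and
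$$H\le Ct^5h,\qquad H^{3/2}=o(h/t),\qquad m\le2th. \tag{5.1}$$

*Most cells are nearly flat.* Cover $\Pr K$ by finitely many open cubes $U'$, each relatively compact in a cube $U$ of Lemma 4.3. For a node $u\in U$ and $u+z\in\bar Q$, we have $v(u+z)=v^*(u+z)\le\psi_{u+z}(x_u+B_u^+z)$. With (4.2), this gives
$$\beta_u(z):=v(u)-\lambda_u\cdot z-v(u+z)\ge-C(H^2+\|z\|^2). \tag{5.2}$$
Letting $\ell\to\infty$ shows that $v-C\|\cdot\|^2$ has an affine upper support at every point of $U$. It is therefore concave on $U$.

Consider
$$\Sigma(u)=\sum_{i=1}^d\big(2v(u)-v(u+2dHe_i)-v(u-2dHe_i)\big)=\sum_{i=1}^d\sum_{\pm}\beta_u(\pm2dHe_i).$$
By (5.2), $\Sigma(u)\ge-CH^2$. Telescoping along grid lines shows that the sum of $\Sigma(u)$ over the nodes of $U'$ is $O(H^{2-d})$. Call a cell $C_u$ that meets $\Pr K$ *good* if $\Sigma(u)\le H^{3/2}$. The other cells meeting $\Pr K$ then have total volume $O(H^{1/2})$.

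For a good cell, $\beta_u\le CH^{3/2}$ at the points $\pm2dHe_i$, whose convex hull contains $[-2H,2H]^d$. Convexity of $\beta_u+C\|\cdot\|^2$ and (5.2) give $|\beta_u|\le CH^{3/2}$ on that cube. They also give $\|\nabla\beta_u\|\le CH^{1/2}$ almost everywhere on $[0,H]^d$. Together with (4.2) and (4.5), we obtain on a good cell
$$Y(w)=Y(u)+T_u(w-u)+O(H^{3/2})=y_u(w)+O(H^{3/2}),\qquad\lambda(w)=\lambda_u+O(H^{1/2})\ \text{a.e.} \tag{5.3}$$

*Effect of Step 5.* Let $w$ be near $\Pr K$ and let $\varepsilon>0$ be small. We claim that
$$F(x)\le Y(w)+\varepsilon\mathbf 1\quad\Longrightarrow\quad\|F(x)-Y(w)\|\le C\varepsilon. \tag{5.4}$$
Indeed, suppose also that $f_i(x)\le Y_i(w)+\varepsilon-\theta$. Then $v(w-\theta e_i)\le v(w)+\varepsilon$, because $v=v^*$. For $\theta=2\varepsilon/c$ this contradicts Lemma 4.3(iii).

By (5.3) and (5.4), a candidate value that dominates a value placed in a good cell lies within $CH^{3/2}$ of it. This is impossible by Lemma 4.4(iv), (5.1) and $s(\Lambda_k)\ge1/t$. So all points placed in good cells survive.

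For any $w\in\Pr K$, (4.2) and Step 4 give a candidate value within $CH$ of $Y(w)$. By (5.4), some returned value is also within $CH$. The cells that are not good therefore contribute $O(H^{3/2})=o(h)$ to the integral over $K$.

*Contribution of a good cell.* Let $w\in C_u$ have distance at least $2m$ from the boundary of the cell. Its nearest point of $u+hM_u^{-1}\Lambda_k$ in the norm $\|M_u\cdot\|$ lies within $Ch\sqrt t\le m$, and so belongs to $W_u$. By (5.3),
$$\operatorname{dist}(Y(w),F(X^k))\le\operatorname{dist}(M_u(w-u),h\Lambda_k)+o(h).$$
Covering $C_u$ by period cells shows that the mean of the right side is at most $(1+o(1))hq(\Lambda_k)$. The rest of the cell has relative volume $O(m/H)$, and the distance there is $O(m)$. It adds $O(m^2/H)=O(h/t)$ to the mean.

The area factor $\|\lambda(w)\|$ is constant on the cell up to a factor $1+o(1)$. Since $K$ is compact, the area of the graph over the cells meeting $\Pr K$ tends to $\mathcal H^d(K)$. Summing over cells and using $kh^d\to a$ proves the upper bound.

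*Lower bound.* Fix $\eta\in(0,1)$. The Lipschitz function $v$ agrees with a $C^1$ function outside a set of arbitrarily small measure. We can therefore choose finitely many disjoint compact sets $K_j\subset P\setminus Z$, and orthogonal projections $\pi_j$ onto hyperplanes, such that $b_j=\mathcal H^d(\pi_jK_j)>0$ and $\sum_jb_j\ge(1-\eta)a$. Put $K=\bigcup_jK_j$, and choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhoods of the $K_j$ are disjoint.

Adding $o(k)$ points to $S_k$ can only lower $\operatorname{IGD}_K$. We may thus assume that $S_k$ contains an $\varepsilon$-net of $K$, and that the number $k_j$ of its points in the $j$-th neighborhood tends to infinity. Nearest points to $K_j$ then lie in that neighborhood. Projections increase neither distances nor areas, so Zador's theorem and Hölder's inequality give
$$\int_K\operatorname{dist}(y,S_k)\,d\mathcal H^d\ge(q_d-o(1))\sum_jb_j^{1+1/d}k_j^{-1/d}\ge(q_d-o(1))\,((1-\eta)a)^{1+1/d}k^{-1/d}.$$
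Since $\mathcal H^d(K)\le a$, we get $q\ge(1-\eta)^{1+1/d}q_d$. Let $\eta\to0$. $\square$

## 6. Concluding remarks

Theorem 4.7 replaces subsequential criticality along linked sequences by a criticality rate for the whole output, coverage of the limit front, and convergence to the uniform distribution on it. The cost is $1+o(1)$ evaluations per returned point. Theorems 5.1 and 5.2 show that the resulting spacing and coverage constants are best possible.

The results are asymptotic and concern a modified algorithm, which we have not tested numerically. Without convexity or dense restarts, the limit front need not be global. Theorem 4.7 gives no rate for the distance to the front, and Theorem 5.2 does not cover its edges.

## References

Borodachov, S. V., Hardin, D. P., Saff, E. B. (2007). Asymptotics of best-packing on rectifiable sets. *Proc. Amer. Math. Soc.* 135.

Cristofari, A., De Santis, M., Lucidi, S., Liuzzi, G. (2025). Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929.

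Das, I., Dennis, J. E. (1998). Normal-boundary intersection. *SIAM J. Optim.* 8.

Eichfelder, G. (2009). An adaptive scalarization method in multiobjective optimization. *SIAM J. Optim.* 19.

Farhang-Mehr, A., Azarm, S. (2002). Diversity assessment of Pareto optimal solution sets: an entropy approach. *Proc. IEEE Congress on Evolutionary Computation.*

Federer, H. (1969). *Geometric Measure Theory.* Springer.

Graf, S., Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

Gruber, P. M. (2004). Optimum quantization and its applications. *Adv. Math.* 186.

Jiang, L., Huang, C., Chen, L. (2026). SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619.

Jiang, L., Sattigeri, P., Chen, L. (2026). SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484.

Ju, K.-H., Kim, J.-S. (2022). A trust region method for Pareto front approximation. arXiv:2202.04859.

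Lapucci, M., Mansueto, P., Pucci, D. (2024). Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450.

Liuzzi, G., Lucidi, S. (2025). Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594.

Mohammadi, A., Custódio, A. L. (2024). A trust-region approach for computing Pareto fronts in multiobjective optimization. *Comput. Optim. Appl.* 87.

Pascoletti, A., Serafini, P. (1984). Scalarizing vector optimization problems. *J. Optim. Theory Appl.* 42.

Schulz, A., Wang, H., Grinspun, E., Solomon, J., Matusik, W. (2018). Interactive exploration of design trade-offs. *ACM Trans. Graph.* 37.

Schütze, O., et al. (2016). The directed search method for multi-objective memetic algorithms. *Comput. Optim. Appl.* 63.

Zhang, Q., Li, H. (2007). MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Trans. Evol. Comput.* 11.

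Zhang, X., Lin, X., Zhang, Y., Chen, Y., Zhang, Q. (2024). UMOEA/D: A multiobjective evolutionary algorithm for uniform Pareto objectives based on decomposition. arXiv:2402.09486.
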